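# Limits of Selective Inference Given the Dendrogram Under Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective tests after hierarchical clustering become tractable when one conditions on the order of the merges. With a known covariance this costs nothing. With an unknown covariance, Chen and Gao (2026) report from a pilot study that it leaves almost no power. We quantify the loss for Gaussian clusters of growing size in a fixed dimension $p\ge2$, under five standard linkages, when the true clusters are recovered with probability tending to one. First, their one-dimensional test, conditioned on the merge order, has limiting power at most its level, however far apart the clusters are. Second, we construct an exact one-dimensional test for an arbitrary unknown covariance, for which conditioning on the order of the merges inside the tested pair is free. It is consistent if the noncentrality diverges along a fixed direction that is not orthogonal to any eigenspace of the covariance. Third, for a large mean difference along a simple leading eigenvector, we find the best two-sided limiting power among all exact tests that condition on this order and on the column space of the within-cluster residuals. The new test attains it. At level $0.05$, with twenty features of common correlation $0.5$, this best power is below $0.059$. For two clusters and a spiked covariance, we also bound the power of conservative tests that are invariant under similarities. A final example shows that these bounds fail without the condition on the column space.

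## 1 Introduction

An analyst who cuts a dendrogram often goes on to ask whether two of the resulting clusters have different means. Since the clusters were chosen from the data, a valid test has to account for that choice. Conditional selective tests do so by conditioning on it. To make the computation feasible, they usually condition on more, and for hierarchical clustering the natural extra information is the order of the merges.

Suppose that the rows of $X\in\mathbb R^{n\times p}$ are independent, with

$$X_i\sim\mathcal N_p(\mu_i,\Sigma),\qquad \Sigma\succ0\ \text{unknown}. \tag{1}$$

For two clusters $C_1$ and $C_2$, consider the null hypothesis

$$H_0':\ \mu_i=\mu_{i'}\quad\text{for all } i,i'\in C_1\cup C_2. \tag{2}$$

Chen and Gao (2026) gave two exact selective tests of (2), namely $p_{\rm polar}$ and its one-dimensional version $p_{\rm polar,1d}$. For hierarchical clustering, they compute both by Monte Carlo. Their Section 4.4 explains why they abandon the closed form that comes from fixing the merge order. Their perturbations change the distances inside a cluster, and in a pilot study the resulting test had almost no power. We ask how much of this loss a different test can avoid.

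An example shows what is at stake. Take two large groups of equal size, with $p=20$ and $\Sigma=0.5I_p+0.5\,\mathbf 1\mathbf 1^\top$. Shift one group by the same large amount in every feature, so that average linkage recovers the groups. If $\Sigma$ is known, the test of Gao, Bien and Witten (2024) conditions on all the within-cluster residuals, and its power tends to one as the shift grows. Now let $\Sigma$ be unknown, and condition on much less: the merge order and the column space of those residuals. We show that no exact test at level $0.05$ can then have two-sided limiting power above $0.059$, however large the shift.

Our results concern a fixed $p\ge2$, growing clusters, and single, complete, average, weighted or Ward linkage. The statements about power below assume that the true clusters are recovered with probability tending to one.

- **The existing path has no power.** Conditioned on the merge order, $p_{\rm polar,1d}$ has limiting power at most $\alpha$, for every $\Sigma$ and every separation. So does every other valid test along the same path (Theorem 2.2).
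- **Another path preserves the merge order.** We give an exact one-dimensional test, $p_{\rm shape}$, whose perturbations keep the shapes of both clusters (Theorem 3.2). It is consistent when the noncentrality diverges along a fixed direction that is not orthogonal to any eigenspace of $\Sigma$ (Theorem 3.3).
- **There is a sharp limit.** Let the mean difference be large and lie along a simple leading eigenvector of $\Sigma$. We determine the best two-sided limiting power of exact tests that condition on the merge order inside the tested pair and on the residual column space. It is less than one, and $p_{\rm shape}$ attains it (Theorem 4.1). For two clusters and a spiked covariance, a similar limit holds for invariant conservative tests (Theorem 4.2).
- **The column space matters.** For two balanced clusters under single, complete or average linkage, a closed-form test that releases the column space is consistent for every $\Sigma$, once the separation is of larger order than $\sqrt{\log n}$ (Proposition 4.3).

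### 1.1 Related work

We use the conditional framework of Fithian, Sun and Taylor (2017). Gao, Bien and Witten (2024, Lemma 1) showed that, with a known covariance, their perturbation preserves the merge order whenever it preserves the clusters. Chen and Witten (2023) treated $k$-means, Yun and Barber (2023) an unknown isotropic covariance, and González-Delgado et al. (2023) conservative plug-in estimates. These tests and $p_{\rm polar,1d}$ all hold the column space of the residuals fixed, which motivates the class studied here.

The cost of extra conditioning has been documented numerically in many problems, including changepoint detection (Jewell, Fearnhead and Witten, 2022) and spectral clustering (Nakamura, 2026). Kivaranovic and Leeb (2021) proved that polyhedral conditioning can give intervals of infinite expected length. For the merge order under an unknown covariance, the only earlier evidence we know of is the pilot study of Chen and Gao (2026).

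The construction of $p_{\rm shape}$ uses classical formulas for rank-one updates (Golub, 1973). The density of interlacing eigenvalues in Proposition 3.1 is an instance of the Dixon–Anderson density (Dixon, 1905; G. W. Anderson, 1991), whose connection with random matrices is developed by Forrester and Rains (2005). Our contribution there is its use as a selective pivot. Proposition 2.1 is related to ordinal embedding, where distance comparisons determine a configuration up to similarity (Arias-Castro, 2017; Ellenberg and Jain, 2019). We consider only linear deformations, and use only the comparisons recorded by a dendrogram.

### 1.2 Notation and organization

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\operatorname{dir}(x)=x/\|x\|$. The eigenvalues of $\Sigma$ are $\sigma_1\ge\dots\ge\sigma_p$, and $\chi^2_{k,\alpha}$ is the upper $\alpha$ quantile of $\chi^2_k$. The tested groups have sizes $n_1$ and $n_2$, with $r=n_1+n_2$ and $m=r-2\ge p$. Limits are taken as $r\to\infty$ with $p\ge2$, $\Sigma$ and $\alpha\in(0,1)$ fixed. The means and the group sizes may vary with $r$.

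Section 2 sets up the problem and explains why the existing path fails. Section 3 constructs $p_{\rm shape}$, and Section 4 gives the limits on power. Section 5 lists what remains open. All proofs are in the appendices.

## 2 Testing for a difference in means given the merge order

### 2.1 The one-dimensional polar test

Fix disjoint groups $C_1$ and $C_2$, and let $R$ be the event that the clustering returns both. Let $\bar\nu=\operatorname{dir}(\mathbf 1_{C_1}/n_1-\mathbf 1_{C_2}/n_2)$ and $P_0=\bar\nu\bar\nu^\top$. Let $P_1$ be the projection that centers each of the two groups and sets all other rows to zero, and let $P_2=I_n-P_0-P_1$. Define

$$d=X^\top\bar\nu,\qquad E=P_1X,\qquad W=E^\top E,\qquad H=(W+dd^\top)^{1/2}.$$

Then $X=P_2X+\bar\nu d^\top+E$, and Hotelling's statistic is $T^2=m\,d^\top W^{-1}d$.

Chen and Gao (2026) remove the nuisance parameters by conditioning on $(P_2X,H)$. With $Q=(P_0+P_1)XH^{-1}$ and $\gamma=\operatorname{dir}(H^{-1}d)$, their one-dimensional test also conditions on

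$$\Gamma=\big(\gamma,\ \operatorname{dir}(P_1Q\gamma),\ Q(I_p-\gamma\gamma^\top)\big).$$

The data sets that share $(P_2X,H,\Gamma)$ form a path. Parametrized by the factor $s>0$ that multiplies $P_1Q\gamma$, it is

$$E'=EH^{-1}\{I_p+(s-1)\gamma\gamma^\top\}H,\qquad d'=\Big(1-\frac{s^2-1}{d^\top W^{-1}d}\Big)^{1/2}d. \tag{3}$$

We evaluate power when the means are constant on each group and differ by $\delta$. Write $\theta=\sqrt{n_1n_2/r}\,\delta$ for the mean of $d$ and $\mathbb P_\theta$ for the law of $X$. The null law $\mathbb P_0$ has the same $\Sigma$ and $P_2\mu$.

### 2.2 Merge orders and conditional tests

Unless stated otherwise, the clustering is agglomerative, uses squared Euclidean distances with single, complete, average, weighted or Ward linkage, and stops at $K$ clusters. These linkages are *reducible*: after the closest two clusters merge, their union is no closer to a third cluster than the nearer of the two was (Murtagh and Contreras, 2012).

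Let $\tau_{\rm all}$ be the sequence of all $n-K$ merges. The *inner merge order* $\tau$ is the sequence of $r-2$ merges obtained by running the algorithm on $C_1\cup C_2$ with merges between the two groups forbidden. It is a function of $\operatorname{dir}(EE^\top)$. On $R$ it is the subsequence of $\tau_{\rm all}$ inside the tested clusters, and for $K=2$ the two coincide. A bound for tests that condition on $\tau$ therefore also covers tests that condition on $\tau_{\rm all}$.

Let $\mathcal L$ be the column space of $E$. Fixing $\mathcal L$ allows exactly the changes $E\mapsto EA$ with $A$ invertible.

A *test* is a function $\varphi(X)\in[0,1]$ that vanishes outside $R$. It is *valid given* a statistic $Z$ if $\mathbb E[\varphi\mid Z,R]\le\alpha$ almost surely under every law satisfying (1) and (2). It is *exact given* $Z$ if equality holds. The recovery probability is $\mathbb P_\theta(R)$, and the conditional power is $\mathbb E_\theta\varphi/\mathbb P_\theta(R)$.

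### 2.3 What the merge order reveals

Although $\tau$ is discrete, it determines the Euclidean shape of the residuals very precisely once $\mathcal L$ is known. Throughout, $\eta=r^{-3/2}$.

**Proposition 2.1 (Rigidity of the merge order).** *With probability tending to one, uniformly in $\theta$, every invertible $A$ with $\tau(EA)=\tau(E)$ satisfies*

$$\lambda_{\max}(AA^\top)\le(1+4\eta)\,\lambda_{\min}(AA^\top).$$

The path (3) stretches the residuals in one direction only. It needs a stretch of order $1/r$ to distinguish the hypotheses, and the merge order allows much less.

**Theorem 2.2 (No power along the polar path).** *If $\varphi$ is valid given $(P_2X,H,\Gamma,\tau)$, then for every sequence of mean differences,*

$$\mathbb E_\theta\varphi\le\alpha\,\mathbb P_\theta(R)+o(1).$$

Both results are proved in Appendix A. The theorem holds even for $\Sigma=I_p$, and even for a test statistic chosen with knowledge of the alternative.

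## 3 A selective $p$-value that preserves the shape of the clusters

Proposition 2.1 suggests changing the residuals only by rotation and rescaling. This turns out to be compatible with fixing $H$, provided that the difference in means is allowed to turn.

### 3.1 Eigenvalue coordinates

Let $\lambda_1>\dots>\lambda_p$ be the eigenvalues of $H^2$, with unit eigenvectors $b_i$ chosen as functions of $H$. Put $d_i=b_i^\top d$ and $\varepsilon_i=\operatorname{sign}(d_i)$. Let $w_1>\dots>w_p$ be the eigenvalues of $W$, with unit eigenvectors $u_j$ signed so that $z_j=u_j^\top d>0$. Let $F$ be the $n\times p$ matrix with orthonormal columns $Eu_j/\sqrt{w_j}$. All of these are well defined almost surely.

**Proposition 3.1 (Distribution of the coordinates).** *Almost surely,*

$$\lambda_1>w_1>\lambda_2>\dots>\lambda_p>w_p>0,\qquad d_i^2=\frac{\prod_j(\lambda_i-w_j)}{\prod_{k\ne i}(\lambda_i-\lambda_k)}. \tag{4}$$

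*The coordinates $(P_2X,H,\varepsilon,F,w)$ determine $X$, and every $w$ satisfying the inequalities in (4) corresponds to a data set. Under (2), the density of $w$ given $(P_2X,H,\varepsilon,F)$ is proportional on this region to*

$$\prod_jw_j^{(m-p-1)/2}\ \prod_{i<j}(w_i-w_j)\ \prod_{i,j}|\lambda_i-w_j|^{-1/2}. \tag{5}$$

### 3.2 The selective $p$-value

Let $x'(t)$ be the data set obtained by replacing $w$ with $tw$ and keeping the other coordinates. It is defined for

$$\max_{j<p}\ \lambda_{j+1}/w_j<t<\min_j\ \lambda_j/w_j.$$

These data sets form the level set of $\Xi=(P_2X,H,\varepsilon,F,\operatorname{dir}(w))$, which we call a *curve*. Let $\mathcal S=\{t:x'(t)\in R\}$, and define

$$p_{\rm shape}=\frac{\int_{\mathcal S\cap(0,1]}f(t)\,dt}{\int_{\mathcal S}f(t)\,dt},\qquad f(t)=t^{mp/2-1}\prod_{i,j}|\lambda_i-tw_j|^{-1/2}. \tag{6}$$

Since $1+T^2/m=\det(H^2)/\det W$, the statistic $T^2$ decreases in $t$. Thus (6) is a conditional upper tail probability of Hotelling's statistic.

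**Theorem 3.2 (The shape-preserving test is exact).** *For any deterministic clustering algorithm, under (1) and (2), $p_{\rm shape}$ is uniformly distributed given $\Xi$ and $R$. In $x'(t)$, every distance within $C_1$ or within $C_2$ is $\sqrt t$ times its observed value. Hence $\Xi$ determines $\mathcal L$ and $\tau$, and the test is exact given $(\mathcal L,\tau)$.*

In particular, requiring the inner merge order to be reproduced does not change $\mathcal S$. The density in (6) is explicit, and membership in $\mathcal S$ takes one run of the clustering. We do not claim a closed form for $\mathcal S$.

### 3.3 Power of the test

Call a unit vector $v$ *generic* if it is not orthogonal to any eigenspace of $\Sigma$.

**Theorem 3.3 (Consistency).** *Let $\theta=\|\theta\|v$, where $v$ is a fixed generic vector and $\|\theta\|\to\infty$. For any deterministic clustering algorithm,*

$$\mathbb P_\theta(R,\ p_{\rm shape}>\alpha)\to0.$$

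The conditional power therefore tends to one whenever the recovery probability stays away from zero. The condition $\|\theta\|\to\infty$ is the one that Hotelling's test needs without selection.

Almost every direction is generic, and every direction is generic when $\Sigma$ is isotropic. The simulations of Chen and Gao (2026) shift the first coordinate, and this direction is generic for all four of their covariance structures. For the autoregressive structure, the reason is that $\Sigma^{-1}$ is tridiagonal with nonzero off-diagonal entries, so no eigenvector has a zero first entry.

When $K\ge3$, the sequence $\tau_{\rm all}$ also records how the tested merges interleave with the untested ones. The next result shows why we leave this information out.

**Proposition 3.4 (Conditioning on all merges).** *Let $\theta$ be as in Theorem 3.3. Let $C_3$ be a third group with a common mean and $|C_3|\asymp r$, and let $R'$ be the event that hierarchical clustering returns all three groups. If $\varphi$ is exact given $(\mathcal L,\varepsilon,\tau_{\rm all})$, then*

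$$\mathbb E_\theta[\varphi\mathbf 1_{R'}]\le\alpha\,\mathbb P_\theta(R')+o(1).$$

The proofs for this section are in Appendix B.

## 4 Limits on power under an unknown covariance

We now consider a mean difference along the leading eigenvector of $\Sigma$. In this case $p_{\rm shape}$ is not consistent, and no exact test given $(\mathcal L,\tau)$ has higher two-sided limiting power.

### 4.1 Exact tests

Suppose that $\sigma_1>\sigma_2$. For a vector $Y=(Y_2,\dots,Y_p)$ with distinct positive entries, define

$$\psi_Y(y)=e^{py/2}\prod_{j=2}^p(Y_j-y)^{-1/2}\,\mathbf 1\{y<\min_jY_j\},\qquad \Psi(Y)=\frac{\int_{-\infty}^0\psi_Y}{\int_{-\infty}^\infty\psi_Y}.$$

With $g_2,\dots,g_p$ independent and standard normal, put

$$Y_j^*=\frac{g_j^2}{1-\sigma_j/\sigma_1},\qquad \beta_\alpha(\Sigma)=\mathbb P\{\Psi(Y^*)\le\alpha\}.$$

**Theorem 4.1 (The power envelope).** *Let $\sigma_1>\sigma_2$, and let $\theta$ be a multiple of the leading eigenvector of $\Sigma$ with $\|\theta\|^2/r\to\infty$.*

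*(a) Every sequence of tests that are exact given $(\mathcal L,\tau)$ satisfies*

$$\limsup\ \tfrac12\big(\mathbb E_\theta\varphi+\mathbb E_{-\theta}\varphi\big)\le\beta_\alpha(\Sigma).$$

*(b) If $\mathbb P_\theta(R)\to1$, then $\mathbb P_\theta(R,\ p_{\rm shape}\le\alpha)\to\beta_\alpha(\Sigma)$.*

*(c) We have $\beta_\alpha(\Sigma)<1$ and*

$$\beta_\alpha(\Sigma)\le\alpha+\frac{\pi\operatorname{tr}\Sigma}{2(p-1)^2(\sigma_1-\sigma_2)}. \tag{7}$$

*For $p=2$,*

$$\beta_\alpha(\Sigma)=\mathbb P\big\{\chi_1^2\ge\tfrac12(1-\sigma_2/\sigma_1)\,\chi^2_{1,\alpha}\big\}.$$

For balanced groups, the condition on $\theta$ says only that $\|\delta\|\to\infty$. The separation may grow arbitrarily fast, and the tests in (a) may be designed for the true $\Sigma$ and $\pm\theta$.

For $\Sigma=0.5I_p+0.5\,\mathbf 1\mathbf 1^\top$, the bound (7) equals $\alpha+\pi/(p-1)^2$. At $\alpha=0.05$, the envelope is about $0.26$ for $p=2$ and is below $0.059$ for $p=20$.

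The cause is visible in (4). In this configuration, the mean difference barely changes the smaller eigenvalues, so $\lambda_j/w_j=1+O_P(1/r)$ for $j\ge2$. A large stretch of the residuals along the mean difference would change the merge order. A large rescaling in all directions would violate $w_j<\lambda_j$.

### 4.2 Conservative tests

Exactness forces a test to condition on $H$ (Lemma A.1), so one might hope to escape the limit by allowing conservative tests. Call a test *invariant* if it is unchanged when one translation, orthogonal map or rescaling is applied to all rows. The clustering itself has these invariances.

**Theorem 4.2 (A limit without exactness).** *Let $K=2$ and $n=r$. Let $\Sigma=\sigma^2\{I_p+(\rho^{-1}-1)vv^\top\}$, with $\|v\|=1$ and $0<\rho<1$. Every sequence of invariant tests that are valid given $(\mathcal L,\tau)$ satisfies*

$$\limsup_{r\to\infty}\ \liminf_{\xi\to\infty}\ \mathbb E_{\xi v}\varphi\ \le\ \mathbb P\Big\{\chi^2_{p-1}\ge\frac{p-1}{p}(1-\rho)\,\chi^2_{p-1,\alpha}\Big\}.$$

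For the example of Section 1, the bound is below $0.10$. For $p=2$ it equals $\beta_\alpha(\Sigma)$, so the invariant test $p_{\rm shape}$ attains this bound as well.

### 4.3 Releasing the column space

The condition on $\mathcal L$ cannot be removed from these theorems. Let the last merge of $\tau$ join the subclusters $G_1$ and $G_2$. Put

$$h=\operatorname{dir}\big(\mathbf 1_{G_1}/|G_1|-\mathbf 1_{G_2}/|G_2|\big),\qquad c=X^\top h.$$

Rotating the plane spanned by $\bar\nu$ and $h$ through the angle $\omega$ replaces $(d,c)$ with

$$d(\omega)=d\cos\omega+c\sin\omega,\qquad c(\omega)=c\cos\omega-d\sin\omega.$$

Let $\mathcal S_\circ\subset[0,2\pi)$ be the set of angles at which the rotated data lie in $R$ and have the observed $\tau$. Let $p_{\rm circle}$ be the fraction of $\mathcal S_\circ$ on which $\|d(\omega)\|\ge\|d\|$. This is a selective version of a rotation test (Langsrud, 2005).

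**Proposition 4.3 (A closed-form test outside the class).** *Let $K=2$, $n=r$ and $\min(n_1,n_2)\ge r/4$, and use single, complete or average linkage. The test based on $p_{\rm circle}$ is exact given $\tau$. The set $\mathcal S_\circ$ is a finite union of arcs whose endpoints are found from quartic equations. If $b$ is the larger of the two cluster diameters, then on $R$,*

$$p_{\rm circle}\le\frac{32\,b}{\|\bar X_{C_1}-\bar X_{C_2}\|}.$$

*Consequently, its power tends to one for every $\Sigma$ and every direction if $\|\delta\|/\sqrt{\log r}\to\infty$.*

The proofs for this section are in Appendix C.

## 5 Discussion

The loss of power from conditioning on the merge order has two sources. One is the choice of path, and $p_{\rm shape}$ removes it for generic directions. The other remains for every exact test that fixes the residual column space, and Theorem 4.1 measures it along the leading eigenvector. Proposition 4.3 avoids it by moving parts of a cluster separately.

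Our bounds do not apply to the tests that Chen and Gao (2026) recommend for hierarchical clustering, since those do not condition on the merge order. Nor do they apply to the full-dimensional $p_{\rm polar}$ given the merge order, which does not fix $\mathcal L$.

Three questions remain. First, our limits hold for fixed $p$, and we have not run simulations. The range of $t$ in (6) can be short when $p$ is not small, so finite-sample power needs separate study. Second, we have not found the envelope for the other nongeneric directions. Third, we do not know whether some exact test given $\tau$ alone is consistent, for every $\Sigma$ and every direction, at all separations at which the clusters are recovered.

## Appendix A. Proofs for Section 2

**Preliminaries.** Under $\mathbb P_\theta$, the variables $d\sim\mathcal N(\theta,\Sigma)$, $E$ and $P_2X$ are independent, and $W$ is Wishart with $m$ degrees of freedom. The likelihood ratio $L=d\mathbb P_\theta/d\mathbb P_0$ is proportional to $e^\ell$, where

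$$\ell=a^\top d,\qquad a=\Sigma^{-1}\theta.$$

A normal variable with mean $\xi\ge0$ and positive variance lies in $[-\epsilon\xi,\epsilon\xi]$ with probability $O(\epsilon)$, uniformly in both parameters. Applying this to $d^\top\operatorname{dir}(\theta)$ gives $\|a\|/\|d\|=O_P(1)$, uniformly in $\theta$.

We use the following result of T. W. Anderson (1963). The variables $(w_j-m\sigma_j)/\sqrt m$ converge jointly to a law with a density. The sample eigenvectors belonging to each distinct eigenvalue of $\Sigma$ converge in law, up to signs, to a uniformly distributed orthonormal basis of its eigenspace. In particular, $w_j/m\to\sigma_j$, and the gaps between the $w_j$ diverge in probability.

### A.1 Two facts about conditional tests

The first is the standard Neyman structure argument (Lehmann and Romano, 2005, Chapter 4).

**Lemma A.1.** *A test that is exact given $Z$ is exact given $(Z,P_2X,H)$.*

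*Proof.* The null laws form a full-rank exponential family with natural statistic $(P_2X,X^\top X)$. So $(P_2X,H)$ is complete and sufficient. For bounded $k$, the variable $(\varphi-\alpha)\mathbf 1_Rk(Z)$ has mean zero under every null law. Its conditional mean given $(P_2X,H)$ therefore vanishes. Thus $(\varphi-\alpha)\mathbf 1_R$ is orthogonal to all bounded products $k(Z)k'(P_2X,H)$, which proves the claim. ∎

**Lemma A.2.** *Let $\varphi$ be valid given $Z$. Suppose that, for each $\epsilon>0$, the following holds with $\mathbb P_\theta$-probability tending to one: if $X\in R$, then $\ell(X)\le\ell(x')+\epsilon$ for all $x'\in R$ with $Z(x')=Z(X)$. Then $\mathbb E_\theta\varphi\le\alpha\mathbb P_\theta(R)+o(1)$.*

*Proof.* Let $\bar L=\mathbb E_0[L\mid Z,\mathbf 1_R]$. On the intersection of $R$ with the stated event, $L\le e^\epsilon\bar L$. Hence

$$\mathbb E_\theta\varphi\le e^\epsilon\,\mathbb E_0[\varphi\bar L]+o(1)\le e^\epsilon\alpha\,\mathbb P_\theta(R)+o(1).$$

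Let $\epsilon\to0$. ∎

### A.2 Proof of Proposition 2.1

Call two points of a sample a *couple* if each is the other's nearest neighbor in that sample.

**Lemma A.3.** *Consider two i.i.d. Gaussian samples with covariance $\Sigma$ and sizes of order $r$, which are either identical or independent. Let $U$ and $V$ be nonempty open subsets of the unit sphere. With probability tending to one, there are a couple in the first sample with difference $x$ and a couple in the second with difference $y$ such that*

$$\operatorname{dir}(x)\in U,\qquad\operatorname{dir}(y)\in V,\qquad\|x\|^2<\|y\|^2\le(1+\eta)\|x\|^2.$$

*Proof.* We may take the means to be zero. Let $h=r^{-1/p}$, and place order $r$ disjoint balls of radius $4h$ in the unit cube. Assign half of the balls to each sample. Call a ball *good* if it contains exactly two points of its sample and both lie in the concentric ball of radius $h$. These two points form a couple.

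Each ball is good with probability bounded below. Moving one point changes the number of good balls by at most two, so this number has variance $O(r)$ by the Efron–Stein inequality. Thus, with probability tending to one, each half contains at least $c_1r$ good balls.

Condition on which points lie in which inner and outer balls. The points in the good balls are then independent, with densities comparable to the uniform density on their inner balls. So the difference $x$ in a good ball satisfies

$$\mathbb P\{\operatorname{dir}(x)\in U,\ \|x\|^2/h^2\in J\}\ge c_2|J|\quad\text{for all Borel }J\subset[1,2],$$

and the same holds for $V$.

Divide $[1,3/2]$ into $r$ equal intervals. Consider the values $s=\|x\|^2/h^2$ in this range that come from good balls in the first half with $\operatorname{dir}(x)\in U$. Each interval contains such a value with probability bounded below. By the Efron–Stein inequality again, at least $c_3r$ intervals do, with probability tending to one. The union $J$ of the intervals $(s,s+\eta]$ then has length at least $c_3r\eta/2$ for large $r$.

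The probability that no good ball in the second half has $\operatorname{dir}(y)\in V$ and $\|y\|^2/h^2\in J$ is at most $\exp(-c_1c_2c_3r^2\eta/2)$. This tends to zero. ∎

*Proof of Proposition 2.1.* Cover the sphere by finitely many open sets of angular diameter at most $\pi/6$. Apply Lemma A.3 to the larger tested group, for every ordered pair of these sets.

By reducibility and induction, no other cluster in the group ever comes as close to a member of a couple as its partner. So every couple merges as two singletons, and a shorter couple merges before a longer one.

Suppose that $\tau(EA)=\tau(E)$, and let $M=AA^\top$ have condition number $\kappa$. Choose couples as in Lemma A.3, with $x$ within angle $\pi/6$ of a top eigenvector of $M$ and $y$ within angle $\pi/6$ of a bottom eigenvector. When the first couple merges in the transformed data, the second still consists of two singletons. Therefore $x^\top Mx\le y^\top My$, which gives

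$$\tfrac14(3\kappa+1)\|x\|^2\le\tfrac14(\kappa+3)\|y\|^2\le\tfrac14(\kappa+3)(1+\eta)\|x\|^2.$$

Hence $\kappa\le1+4\eta/(2-\eta)\le1+4\eta$. ∎

We record a consequence. The matrix $EME^\top$ lies between $\lambda_{\min}(M)EE^\top$ and $\lambda_{\max}(M)EE^\top$. So the eigenvalues $w_j'$ associated with $EA$ satisfy

$$\lambda_{\min}(M)\le w_j'/w_j\le\lambda_{\max}(M). \tag{8}$$

### A.3 Proof of Theorem 2.2

The matrix multiplying $E$ in (3) has both $s$ and $1$ as eigenvalues, because $p\ge2$. The moduli of the eigenvalues of a matrix lie between its extreme singular values. On the event of Proposition 2.1, every point of the path with the observed $\tau$ therefore has $|s^2-1|\le4\eta$. Since $|\sqrt{1-x}-1|\le|x|$ for $x\le1$, all such points satisfy

$$|a^\top d'-a^\top d|\le\frac{4\eta\,|a^\top d|}{d^\top W^{-1}d}\le4\eta\,w_1\frac{\|a\|}{\|d\|}=O_P(r^{-1/2}).$$

Lemma A.2 completes the proof. ∎

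## Appendix B. Proofs for Section 3

### B.1 Proofs of Proposition 3.1 and Theorem 3.2

The matrix determinant lemma gives

$$\prod_j(x-w_j)=\prod_i(x-\lambda_i)\Big(1+\sum_i\frac{d_i^2}{x-\lambda_i}\Big).$$

Letting $x\to\lambda_i$ gives the formula in (4). The alternating signs at the $\lambda_i$, together with $0\prec W\preceq H^2$, give the interlacing. Conversely, for any interlacing $w$ the formula yields positive values $d_i^2$. The characteristic polynomial of $H^2-dd^\top$ then equals $\prod_j(x-w_j)$, since both are monic and agree at the $p$ points $\lambda_i$.

So $(H,\varepsilon,w)$ determines $d$, $W$ and the $u_j$. Together with $F$, it determines $E=F\operatorname{diag}(w)^{1/2}(u_1,\dots,u_p)^\top$.

Orthogonal maps of the range of $P_1$ preserve $\mathbb P_\theta$ and fix $(P_2X,d,W)$. Hence $F$ is uniformly distributed and independent of these variables. Under the null, the density of $(d,W)$ is proportional to

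$$\det(W)^{(m-p-1)/2}\exp\{-\operatorname{tr}(\Sigma^{-1}H^2)/2\}.$$

The map $(d,W)\mapsto(d,H^2)$ has unit Jacobian. So the density of $d$ given $H$ is proportional to $\prod_jw_j^{(m-p-1)/2}$.

For fixed signs, $\partial d_i/\partial w_j=-d_i/\{2(\lambda_i-w_j)\}$. By Cauchy's determinant formula and (4), the absolute Jacobian is

$$2^{-p}\prod_i|d_i|\ \frac{\prod_{i<j}(\lambda_i-\lambda_j)(w_i-w_j)}{\prod_{i,j}|\lambda_i-w_j|}=2^{-p}\prod_{i<j}(w_i-w_j)\prod_{i,j}|\lambda_i-w_j|^{-1/2}.$$

This proves (5) and Proposition 3.1.

Restricting (5) to a ray introduces the radial factor $t^{p-1}$. The total power of $t$ is

$$\frac{p(m-p-1)}2+\frac{p(p-1)}2+p-1=\frac{mp}2-1.$$

Thus (6) is the continuous distribution function of $\|w\|$ given $\Xi$ and $R$, evaluated at the observed value. It is therefore uniform. Finally, $EE^\top=F\operatorname{diag}(w)F^\top$ is multiplied by $t$ along the curve, and $\mathcal L$ is the column space of $F$. ∎

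### B.2 Proof of Theorem 3.3

Put $y=m\log t$, so that the observed point is $y=0$. In this coordinate, the null density on the curve and the density under $\mathbb P_\theta$ are proportional to

$$f_0(y)=e^{py/2}\prod_{i,j}\Big|\frac{\lambda_i-w_j}{\lambda_i-e^{y/m}w_j}\Big|^{1/2},\qquad f_\theta(y)=f_0(y)\,e^{\ell(y)-\ell(0)}.$$

We set both to zero outside the range of the curve. If $S$ has density $q$ and $k\ge0$, then $\mathbb E[k(S+y)q(S+y)/q(S)]\le\mathbb Ek(S)$. Applied to $S=m\log\|w\|$ given $\Xi$, this shows that for fixed $y$,

$$\mathbb E_\theta\big[k\big(x'(e^{y/m})\big)f_\theta(y)\big]\le\mathbb E_\theta k(X). \tag{9}$$

*Step 1: the observed point is far from the singularities.* Since $\operatorname{dir}(d)\to v$ and $v$ is generic, Anderson's theorem gives $\|d\|/\min_jz_j=O_P(1)$. Let $\Delta_i=\min_j|\lambda_i-w_j|$, and let $g$ be the smallest gap between the $w_j$. The eigenvalues of $W+dd^\top$ satisfy

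$$\sum_j\frac{z_j^2}{\lambda_i-w_j}=1. \tag{10}$$

All denominators except the smallest have absolute value at least $g/2$. So

$$\frac1{\Delta_i}\le\frac{\|d\|^2}{\min_jz_j^2}\Big(\frac1{\|d\|^2}+\frac2g\Big)=o_P(1).$$

Also $d_iz_j=b_i^\top(H^2-W)u_j=(\lambda_i-w_j)\,b_i^\top u_j$. This gives $|d_i|\le\Delta_i/\min_jz_j$, and hence $\|a\||d_i|/\Delta_i=O_P(1)$.

*Step 2: the densities near the observed point.* Let $\zeta_j=m\log w_j$, and fix $H$ and $\varepsilon$. On a cube of fixed radius about the observed $\zeta$, each $w_j$ moves by $O_P(1)$. The cube therefore lies in the interlacing region with probability tending to one. On it, the first derivative of $\log|\lambda_i-w_j|$ in $\zeta_j$ is $O_P(1/\Delta_i)$, and the second is $o_P(1/\Delta_i)$.

By (4), the first and second derivatives of $d_i$ are $O_P(|d_i|/\Delta_i)$ and $o_P(|d_i|/\Delta_i)$. By Step 1, uniformly on the cube,

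$$\nabla_\zeta\ell=O_P(1),\qquad\nabla^2_\zeta\ell=o_P(1). \tag{11}$$

Using (5) and $g\to\infty$, the log density of $\zeta$ under $\mathbb P_\theta$, given $H$ and $\varepsilon$, also has gradient $O_P(1)$ there.

It follows that, uniformly for $|y|\le B$,

$$\log f_0(y)=py/2+o_P(1),\qquad\log f_\theta(y)=sy+o_P(1),$$

where $s=(\log f_\theta)'(0)$. Markov's inequality and (9) at $y=\pm B$ give $\mathbb P_\theta(|s|>\epsilon)\le2e^{-\epsilon B/2}+o(1)$. Since $B$ is arbitrary, $s=o_P(1)$. Thus $f_\theta\to1$ in probability, uniformly on bounded sets.

*Step 3: the lower tail of $f_0$.* The negative singularities of $f_0$ are at the points $-m\log(w_j/\lambda_i)$ with $i>j$. List them as $-c_1>-c_2>\cdots$. By Step 1, $c_1\to\infty$ in probability.

Let $\varsigma$ be the smallest distance between two of these points, with $\varsigma=1$ if there is only one. We claim that $1/\varsigma=O_P(1)$. Two singularities with the same $j$ are a diverging distance apart, by Step 1. For two with different indices $j$ and $j'$, their difference moves at unit speed with $\zeta_j$.

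Let $\mathcal Z$ be the set of $\zeta$ where this difference is at most $\epsilon$ in absolute value. Let $\mathcal E$ be the event that the unit cube about $\zeta$ lies in the interlacing region and the gradient of the log density is bounded by $M$ on it. Shifting $\zeta_j$ by $h\in[0,1]$ gives

$$\mathbb P_\theta(\mathcal E,\ \zeta\in\mathcal Z)\le e^M\int_0^1\mathbb P_\theta(\zeta-he_j\in\mathcal Z)\,dh\le2\epsilon e^M,$$

where $e_j$ is the $j$th coordinate vector. Taking $M$ large and then $\epsilon$ small proves the claim.

For $-c_1<y<0$, the factors of $f_0$ with $i\le j$ are at most one. For a factor with $i>j$ and singularity at $-c_k$,

$$\frac{w_j-\lambda_i}{e^{y/m}w_j-\lambda_i}=e^{-y/m}\frac{1-e^{-c_k/m}}{1-e^{-(c_k+y)/m}}\le e^{-y/m}\frac{c_k}{c_k+y}.$$

So $f_0(y)\le e^{y/2}\prod_k\{c_k/(c_k+y)\}^{1/2}$ for large $m$. The integral of this bound over $[-c_1/2,-B]$ is at most $2^{p^2+1}e^{-B/2}$. Its integral over $(-c_1,-c_1/2)$ is at most

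$$2c_1e^{-c_1/4}(1+c_1/\varsigma)^{p^2}=o_P(1).$$

Together with Step 2, this gives $\int_{-\infty}^0f_0\to2/p\le1$ in probability.

*Step 4: an arbitrary selection event.* Let $\mathcal E_B$ be the event that $\int_{-\infty}^0f_0\le2$, that $f_0\ge1/2$ on $[0,B]$, and that $1/2\le f_\theta\le2$ on $[-B,B]$. Its probability tends to one.

Fix a curve, parametrized by $m\log\|w\|$. Let $\mathcal D$ be the set of its points in $R\cap\mathcal E_B\cap\{p_{\rm shape}>\alpha\}$. At a point of $\mathcal D$, the integral of $f_0$ over the selection set is less than $2/\alpha$. So the selection set occupies length at most $4/\alpha$ in the next $B$ units. Hence $\mathcal D$ meets any interval $I$ of length $B$ in length at most $4/\alpha$.

If $\mathcal D$ meets $I$, the density under $\mathbb P_\theta$ varies over $I$ by a factor of at most four. Therefore

$$\mathbb P_\theta(\mathcal D\cap I\mid\Xi)\le\frac{16}{\alpha B}\,\mathbb P_\theta(I\mid\Xi).$$

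Sum over a partition of the line and average over $\Xi$. This gives $\mathbb P_\theta(R,\ p_{\rm shape}>\alpha)\le16/(\alpha B)+o(1)$, and $B$ is arbitrary. ∎

### B.3 Proof of Proposition 3.4

By Lemma A.1 we may also condition on $(P_2X,H)$, which fixes the rows of $C_3$. Suppose that $X\in R'$. Consider another data set with the same conditioning variables and with residuals $EA$, and put $M=AA^\top$. On $R'$, couples within each of the three groups merge as singletons, in order of length.

Apply Lemma A.3 with $x$ from the larger tested group and $y$ from $C_3$. Preserving $\tau_{\rm all}$ forces $x^\top Mx\le\|y\|^2$, so $\lambda_{\min}(M)\le1+\eta$. Exchanging the two samples gives $\lambda_{\max}(M)\ge(1+\eta)^{-1}$. By Proposition 2.1, all eigenvalues of $M$ are then $1+O(\eta)$.

By (8), $\zeta$ changes by $O(m\eta)=o(1)$. The signs are fixed, so (11) shows that $\ell$ changes by $o_P(1)$. Since $\tau_{\rm all}$ determines $R'$, Lemma A.2 applies to $\varphi\mathbf 1_{R'}$ with $R'$ in place of $R$. ∎

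## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.1

Let $v$ be the leading unit eigenvector of $\Sigma$, and let $Y_j=m\log(\lambda_j/w_j)$ for $j\ge2$.

**Lemma C.1.** *There are independent standard normal variables $g_2,\dots,g_p$ such that, for $j\ge2$,*

$$m(u_j^\top v)^2=\frac{\sigma_1\sigma_j}{(\sigma_1-\sigma_j)^2}\,g_j^2+o_P(1). \tag{12}$$

*Under the assumptions of Theorem 4.1, $Y=Y^*+o_P(1)$. Moreover, $|\lambda_i-w_j|\to\infty$ in probability unless $i=j\ge2$.*

*Proof.* Work in an eigenbasis of $\Sigma$ whose first vector is $v$. Let $\tilde W$ be $W$ without its first row and column, with eigenpairs $(\tilde w_j,\tilde u_j)$ for $j\ge2$. Let $c$ be the first column of $W$ without its first entry. Given $\tilde W$, we have $c\sim\mathcal N(0,\sigma_1\tilde W)$. So the variables $g_j=c^\top\tilde u_j/\sqrt{\sigma_1\tilde w_j}$ are independent and standard normal.

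Write $u_j=(u_{j1},u_{j\perp})$. The eigenvector equations are

$$(W_{11}-w_j)u_{j1}=-c^\top u_{j\perp},\qquad(\tilde W-w_jI)u_{j\perp}=-c\,u_{j1}.$$

For $j\ge2$, the first gives $u_{j1}=O_P(m^{-1/2})$, so the right side of the second is $O_P(1)$. The eigenvalue gaps of $\tilde W$ diverge. Hence $w_j=\tilde w_k+O_P(1)$ and $u_{j\perp}=\pm\tilde u_k+o_P(1)$ for a single $k$. The gaps of $W$ also diverge, so this matching is strictly increasing and $k=j$. The first equation now gives (12).

Since $d=\theta+O_P(1)$ and $m/\|\theta\|^2\to0$, we have $z_1^2/\|\theta\|^2\to1$. For $j\ge2$, we also have $mz_j^2/\|\theta\|^2=m(u_j^\top v)^2+o_P(1)$. Thus, locally uniformly in $s>0$,

$$\frac m{\|\theta\|^2}\Big(\sum_k\frac{z_k^2}{w_j+s-w_k}-1\Big)=\frac{\sigma_1\sigma_jg_j^2}{(\sigma_1-\sigma_j)^2s}-\frac1{\sigma_1-\sigma_j}+o_P(1).$$

The left side decreases on $(0,w_{j-1}-w_j)$, and by (10) it vanishes at $s=\lambda_j-w_j$. So

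$$\lambda_j-w_j=\frac{\sigma_1\sigma_j}{\sigma_1-\sigma_j}\,g_j^2+o_P(1).$$

This gives the limit of $Y$. The last claim follows from the diverging gaps and from $\lambda_1\ge\|d\|^2$. ∎

Call a curve *nearby* if it has the observed $H$, any signs, and eigenvalues $w'=e^{y/m}w^\circ$, where $w_j\le w_j^\circ\le(1+4\eta)w_j$ for all $j$. The observed curve is nearby, with $w^\circ=w$.

**Lemma C.2.** *The following hold uniformly over nearby curves.*

*(i) For fixed $B$, the null density on $y\ge-B$ is proportional to $\{1+o_P(1)\}\psi_{Y^\circ}(y)$, where $Y^\circ=Y+O(m\eta)$.*

*(ii) With $D=\sum_j(w_j-w_j')$, uniformly along the curve,*

$$|\theta^\top d'|-|\theta^\top d|=\tfrac12D+o_P(1)(1+|D|),\qquad D=(1-e^{y/m})\operatorname{tr}W+o_P(1).$$

*Proof.* (i) Put $Y_j^\circ=m\log(\lambda_j/w_j^\circ)$. For $j\ge2$,

$$\lambda_j-e^{y/m}w_j^\circ=(\lambda_j/m)(Y_j^\circ-y)\{1+o_P(1)\}.$$

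By Lemma C.1, every other factor $|\lambda_i-w_j'|$ is constant up to a factor $1+o_P(1)$ on this range.

(ii) The curve ends at $y=\min_jY_j^\circ=O_P(1)$, with probability tending to one. So $w_1'$ and $D$ are $O_P(m)$ along the whole curve, and the formula for $D$ follows from $m\eta\to0$.

Let $s_k=\lambda_k-w_k'>0$. Then $\|d'\|^2=\sum_ks_k=\|d\|^2+D$. By (4),

$$d_1'^2=s_1\prod_{k\ge2}\Big(1+\frac{s_k}{\lambda_1-\lambda_k}\Big)\ge s_1+\frac{s_1}{\lambda_1}\sum_{k\ge2}s_k.$$

Lemma C.1 gives $\sum_{k\ge2}s_k\le|D|+O_P(1)$. Since $\lambda_1/m\to\infty$, it follows that

$$\sum_{i\ge2}d_i'^2\le\frac{w_1'}{\lambda_1}\sum_{k\ge2}s_k=o_P(1)(1+|D|).$$

This applies to $d$ itself. As $\theta=d+O_P(1)$, the component of $\theta$ orthogonal to $b_1$ is $O_P(1)$. Moreover, $|b_1^\top\theta|$, $|d_1|$ and $|d_1'|$ all equal $\|\theta\|\{1+o_P(1)\}$. Therefore

$$|\theta^\top d'|-|\theta^\top d|=|b_1^\top\theta|\,\frac{d_1'^2-d_1^2}{|d_1'|+|d_1|}+o_P(1)(1+|D|)=\tfrac12D+o_P(1)(1+|D|).\qquad∎$$

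Two facts about the limit will be used. The map $Y\mapsto\psi_Y\in L^1$ is continuous at vectors with distinct entries. Also, $\Psi(Y+s\mathbf 1)$ is strictly decreasing in $s$ and $Y^*$ has a density, so $\mathbb P\{\Psi(Y^*)=\alpha\}=0$.

*Proof of (a).* Let $Z=(P_2X,H,\mathcal L,\tau)$. By Lemma A.1, $\mathbb E_0[\varphi\mid Z]\le\alpha$. The likelihood ratio of $(\mathbb P_\theta+\mathbb P_{-\theta})/2$ to $\mathbb P_0$ is proportional to $\cosh(\theta^\top d/\sigma_1)$. Define

$$q(x)=\mathbb P_0\big\{|\theta^\top d(X)|>|\theta^\top d(x)|\ \big|\ Z=Z(x)\big\}.$$

By the Neyman–Pearson lemma, applied given $Z$, the average power is at most the probability of $\{q\le\alpha\}$ under the mixture.

Since $\Xi$ determines $Z$, the observed level set of $Z$ is a union of curves. By Proposition 2.1 and (8), all of them are nearby with probability tending to one. Fix $\epsilon>0$. By Lemma C.2(ii), with probability tending to one, every point on these curves with $y\le-\epsilon$ has $|\theta^\top d'|>|\theta^\top d|$.

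Discarding the mass below $-B$ can only lower the probability of $\{y\le-\epsilon\}$ on a curve. So Lemma C.2(i) gives

$$q(X)\ge\frac{\int_{-B}^{-\epsilon}\psi_Y}{\int_{-B}^\infty\psi_Y}-o_P(1).$$

Letting $B\to\infty$ and $\epsilon\to0$ yields $q(X)\ge\Psi(Y)-o_P(1)$. This holds under both $\mathbb P_\theta$ and $\mathbb P_{-\theta}$, and Lemma C.1 proves (a). ∎

*Proof of (b).* On the observed curve the sign of $d_1'$ is fixed. So $\theta^\top d'>0$ throughout the curve with probability tending to one, and Lemma C.2(ii) describes $\sigma_1\{\ell(y)-\ell(0)\}$.

Along the curve, $e^{y/m}>\lambda_2/w_1\to\sigma_2/\sigma_1$. Also $1-e^{y/m}\ge e^{y/m}|y|/m$ for $y<0$. Hence there is $c>0$ such that, with probability tending to one,

$$f_0(y)\le e^{1-c|y|}f_\theta(y)\qquad\text{for all }y<0.$$

By (9), the integral of the right side over $y<-B$ has expectation at most $e^{1-cB}/c$. The lower tail of $f_0$ is therefore negligible as $B\to\infty$.

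The upper endpoint of the curve is $O_P(1)$, and $f_0\le O_P(1)f_\theta$ on the whole curve. By (9) again,

$$\mathbb E_\theta\int_{-B}^B\mathbf 1\{x'(e^{y/m})\notin R\}\,f_\theta(y)\,dy\le2B\,\mathbb P_\theta(R^c)\to0.$$

So truncation to $\mathcal S$ changes the integrals of $f_0$ by $o_P(1)$. By Lemma C.2(i), the untruncated integrals are bounded away from zero in probability, and their ratio is $\Psi(Y)+o_P(1)$. Thus $p_{\rm shape}=\Psi(Y)+o_P(1)$, and (b) follows from Lemma C.1. ∎

*Proof of (c).* We have $\Psi(Y)\to1$ as the smallest entry of $Y$ tends to zero with the others fixed. Since $Y^*$ has a positive density on the orthant, $\beta_\alpha(\Sigma)<1$.

Let $M=\min_jY_j^*$ and $\kappa=\operatorname{tr}\Sigma/\sigma_1$. Condition on $Y^*-M\mathbf 1$, and put

$$k(s)=e^{-ps/2}\prod_j(Y_j^*-M+s)^{-1/2}.$$

Then $\Psi(Y^*)=\int_M^\infty k\big/\int_0^\infty k$. Because $\sum_{j\ge2}(1-\sigma_j/\sigma_1)=p-\kappa$, the conditional density of $M$ is proportional to $e^{\kappa s/2}k(s)$. It is therefore at most $e^{\kappa s/2}k(s)/\int_0^\infty k$. Hence

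$$\mathbb E\big[e^{-\kappa M/2}\mathbf 1\{\Psi(Y^*)\le\alpha\}\big]\le\alpha,$$

which implies $\beta_\alpha(\Sigma)\le\alpha+\kappa\,\mathbb EM/2$.

The half-normal hazard rate is at least $\sqrt{2/\pi}$, so $\mathbb P(|g_j|>x)\le e^{-x\sqrt{2/\pi}}$. It follows that $\mathbb E\min_jg_j^2\le\pi/(p-1)^2$. Together with $M\le\min_jg_j^2/(1-\sigma_2/\sigma_1)$, this proves (7).

For $p=2$, $\Psi(Y)$ is the upper tail of $\chi^2_1$ at $2Y_2$, which gives the stated formula. ∎

### C.2 Proof of Theorem 4.2

By invariance, we may take $\sigma=1$ and write $\varphi=\varphi(E,d)$. Let $\Lambda_s=I_p-(1-s)vv^\top$, so that the alternative has precision matrix $\Lambda_\rho$. We compare it with null laws of precision $\Lambda_s$ for small $s$. The averaging over scales below is in the spirit of the Hunt–Stein theorem (Lehmann and Romano, 2005).

*Step 1: the conditional laws.* Call a level set of $(\mathcal L,\tau)$ a *cell*. Call it *narrow* if it contains a matrix $E$ for which the conclusion of Proposition 2.1 holds. The observed cell is narrow with probability tending to one. By (8), the ratios of the $w_j$ vary over a narrow cell by a factor $1+O(\eta)$.

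Write $E=UA$, where $U$ is an orthonormal basis of $\mathcal L$. Under precision $\Lambda_s$, the conditional law $\mathbb Q_s$ of $E$ on a cell has density in $A$ proportional to

$$|\det A|^{m-p}\exp\{-\operatorname{tr}(\Lambda_sW)/2\}. \tag{13}$$

Each cell is invariant under rescaling and under right multiplication by orthogonal matrices. On a narrow cell, $\operatorname{tr}(\Lambda_0W)/\operatorname{tr}W$ is bounded away from zero. So $\mathbb Q_0$ is a probability law, and $\mathbb Q_s\to\mathbb Q_0$ in total variation as $s\to0$.

*Step 2: removing the size of $d$.* Fix $r$ and a narrow cell. Define

$$\varphi_N(E)=\frac1N\int_N^{2N}\varphi\big(E,\ e^x\|E\|v\big)\,dx,$$

which depends only on $\operatorname{dir}(E)$. Draw $x$ uniformly from $[N,2N]$, and consider two experiments.

- In the alternative with $\theta=e^xv$, we have $d=e^xv+\text{noise}$ and $E\sim\mathbb Q_\rho$.
- In the null with precision $\Lambda_s$, where $s=e^{-2x}$, we have $d=e^xgv+\text{noise}$ with $g$ standard normal, and $E\sim\mathbb Q_s$.

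In each case the law of the noise does not depend on $x$, and $E$ is independent of $d$ given $x$. Write $d=\pm\|d\|Ov$, where $O$ is an orthogonal matrix, determined by $d$, that tends to $I_p$ in probability as $N\to\infty$. Invariance gives $\varphi(E,d)=\varphi(\pm EO,\|d\|v)$.

Rotations act continuously on $L^1$, and (13) is symmetric under $E\mapsto-E$. So the law of $\pm EO$ given $(x,d)$ converges in total variation, in probability, to $\mathbb Q_\rho$ in the first experiment and to $\mathbb Q_0$ in the second.

Given $g$ and the noise, $\log\|d\|=x+O(1)$, and its derivative in $x$ tends to one uniformly on $[N,2N]$. Hence $\log\|d\|$ is asymptotically uniform on $[N,2N]$ in total variation. This remains true after the tight shift by $\log\|E\|$.

The rejection probabilities in the two experiments are therefore $\int\varphi_N\,d\mathbb Q_\rho+o(1)$ and $\int\varphi_N\,d\mathbb Q_0+o(1)$, as $N\to\infty$. By validity and Fubini's theorem, the second probability is at most $\alpha$ for almost every narrow cell.

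*Step 3: the most powerful limiting test.* Put $V=1-v^\top Wv/\operatorname{tr}W$. Integrating (13) over $\|E\|$ shows that the density of $\operatorname{dir}(E)$ under $\mathbb Q_s$ is proportional to

$$\{s+(1-s)V\}^{-mp/2},$$

relative to a rotation-invariant measure that does not depend on $s$. The likelihood ratio of $\mathbb Q_\rho$ to $\mathbb Q_0$ is thus increasing in $V$.

Let $q$ be the $\mathbb Q_0$-probability that $V$ exceeds its observed value. The lower limit of the power as $\xi\to\infty$ is at most the upper limit of its averages in Step 2. The Neyman–Pearson lemma, followed by averaging over cells, gives

$$\liminf_{\xi\to\infty}\mathbb E_{\xi v}\varphi\le\mathbb P(\text{the cell is not narrow})+\mathbb P(\text{the cell is narrow and }q\le\alpha). \tag{14}$$

*Step 4: the limit in $r$.* Let $V_0=1-w_1/\operatorname{tr}W$. Then

$$\frac V{V_0}=1+\sum_{j\ge2}k_j(u_j^\top v)^2,\qquad k_j=\frac{w_1-w_j}{\sum_{i\ge2}w_i}.$$

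Uniformly over the observed narrow cell, $k_j\to(\rho^{-1}-1)/(p-1)>0$ in probability.

Under $\mathbb Q_0$, given $\operatorname{dir}(EE^\top)$, the coordinates of $v$ in the eigenbasis of $W$, with random signs, have density on the sphere proportional to $(V/V_0)^{-mp/2}$. Rescale the last $p-1$ coordinates by $\sqrt{mpk_j}$. Laplace's method then shows that $mp(V/V_0-1)$ converges in law to $\chi^2_{p-1}$, uniformly over the cell.

The value of $V_0$ varies over the cell by a factor $1+o(1/m)$. So $q$ is, up to $o_P(1)$, the upper tail of $\chi^2_{p-1}$ at the observed value of $mp(V/V_0-1)$. By (12), that observed value converges in law to

$$\frac p{(p-1)(1-\rho)}\,\chi^2_{p-1}.$$

Substituting into (14) completes the proof. ∎

### C.3 Proof of Proposition 4.3

*Exactness.* Fix a possible value of $\tau$, which fixes $h$. The vectors $\bar\nu$ and $h$ are orthonormal and are orthogonal to the columns of every null mean matrix. The rotations therefore preserve every null law. Given the orbit, the value of $\tau$ and $R$, the angle is uniform on $\mathcal S_\circ$. Almost surely $\|d(\omega)\|^2$ is a nonconstant trigonometric polynomial, so its conditional distribution is continuous. Hence $p_{\rm circle}$ is uniform.

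*The arcs.* Every squared distance is a trigonometric polynomial of degree at most two in $\omega$. The merge order can change only where two such distances, or two averages of them, cross. As in Proposition 4.4 of Chen and Gao (2026), substituting $\tan(\omega/2)$ turns each crossing into a quartic equation, with $\omega=\pi$ checked separately.

*The bound.* Say that $G_1\cup G_2=C_1$, and let $D=\|\bar X_{C_1}-\bar X_{C_2}\|$. We may assume that $D>32b$. Define $k>0$ by

$$k^2=\frac{|G_1||G_2|/n_1}{n_1n_2/r}.$$

The balance assumption gives $k\le1$. The rotation translates each of $G_1$, $G_2$ and $C_2$ rigidly, because $\bar\nu$ and $h$ are constant on each of them.

Consider the angles with $k/8\le|\sin\omega|\le k/4$, which have total length at least $k/2$. At these angles, the distance between the centroids of $G_1$ and $G_2$ lies in $[D/8-b,\ D/4+b]$. The distance between the centroids of $C_1$ and $C_2$ is at least $0.96D-b$. Every row is within $b$ of the centroid of its piece. So:

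- distances within a piece are at most $b$;
- distances between $G_1$ and $G_2$ lie in $[D/8-3b,\ D/4+3b]$;
- distances between $C_1$ and $C_2$ are at least $0.71D-4b$.

These three ranges are disjoint and increasing. For the three linkages considered, each dissimilarity lies between the smallest and the largest of the relevant squared distances. The algorithm therefore repeats the merges within the pieces in their observed order, and then joins $G_1$ and $G_2$. Thus $\mathcal S_\circ$ has length at least $k/2$.

If $\|d(\omega)\|\ge\|d\|$, then $\|c(\omega)\|\le\|c\|$, and so $|\sin\omega|\le2\|c\|/\|d\|\le2kb/D$. These angles have total length at most $4\pi kb/D$. Hence $p_{\rm circle}\le8\pi b/D\le32b/D$.

Finally, under (1) we have $b=O_P(\sqrt{\log r})$ and $D=\|\delta\|+o_P(1)$, and $R$ holds whenever $D>3b$. This gives the statement about power. ∎
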